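\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Leave-One-Out Proof of the Benefits of Early Stopping\\
in Overparameterized Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Bartlett, Telgarsky, and Yu (2025) proved that gradient descent (GD),
stopped at an oracle time, has vanishing excess risk in well-specified Gaussian
logistic regression of any dimension. We give a short, self-contained proof of
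their risk bound, with the same stopping rule and rate and with explicit
constants. The proof needs no truncation, symmetrization, contraction, or
concentration inequality for suprema. It rests on one observation: adding a
sample can only increase the margin that an empirical risk minimizer assigns to
that sample. For a sample of Poisson size, this bounds the excess risk by a
linear function of a single random vector. As a complement, we revisit their
lower bounds for interpolation, and show that the excess zero-one error of the
best interpolator has order $n/d$, rather than the stated $\sqrt{n/d}$.
\end{abstract}

\section{Introduction}

With more parameters than samples, a linear classifier can fit noisy labels
perfectly. \emph{Gradient descent} (GD) on the logistic loss eventually does so,
and its iterates escape to infinity \citep{soudry,ji}. \citet{wu} showed that on
the way, GD passes through a good estimator. Their main theorem (Theorem~3.1
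there) bounds the excess logistic risk at the time when the training loss crosses
that of a truncation of the true parameter. This is the result that makes
early-stopped GD consistent and calibrated throughout their Gaussian model.

Their proof has an optimization part and a statistical part. The first is a short
computation, which keeps the stopped iterate in a ball. The second compares the
empirical and population risks uniformly over that ball. It truncates the
features, controls the effect of truncation on both risks, and invokes a
generalization bound of \citet{kakade}. That bound in turn rests on McDiarmid's
inequality, symmetrization, the contraction principle, and the Rademacher
complexity of linear classes. We show that the monotonicity of the logistic loss
makes these steps unnecessary.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A leave-one-out inequality.} For an \emph{empirical risk minimizer}
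(ERM) over any finite set, we bound the expected excess risk by the correlation
between the ERM and the centered sum of the data (Lemma~\ref{lem:loo}). The proof
compares two consecutive sample sizes.

\item \textbf{A simpler proof of the main theorem.} We apply this inequality to
an ERM that chooses between the comparator and parameters of large risk. A tail
bound follows directly, and gives the theorem at full strength
(Theorem~\ref{thm:main}). The probabilistic tools are Jensen's and Markov's
inequalities and two explicit moment generating functions.

\item \textbf{The cost of interpolation.} Independently of the above, we give
short proofs of the accompanying lower bounds, and correct the rate in the one
for the zero-one error (Section~\ref{sec:lower}).
\end{enumerate}
We do not treat the variance-dominating bound of \citet{wu} or their comparison
with $\ell_2$-regularization.

\paragraph{Notation.}
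The symbols $\lesssim$, $\gtrsim$, and $\eqsim$ hide positive constant factors.
In a Hilbert space, $u^\top v$ is the inner product, $\|v\|$ is the norm, and
$\|v\|_\Sigma^2:=v^\top\Sigma v$.

\section{Preliminaries}

Features $x$ lie in a separable Hilbert space $\Hb$, and labels $y$ in
$\{\pm1\}$. Put $z:=yx$, so that $z^\top w$ is the \emph{margin} of a parameter
$w$. Let $z_i=y_ix_i$, $i\ge1$, be independent copies of $z$, of which the first
$n$ form the training set. The population and empirical risks are
\[
L(w):=\E\,\ell(z^\top w),\qquad
\hL(w):=\frac1n\sum_{i=1}^n\ell(z_i^\top w),\qquad
\ell(a):=\ln(1+e^{-a}).
\]
Both are convex and continuous, since $-1<\ell'<0$ and $0<\ell''\le1/4$.

\paragraph{Gradient descent.}
For a stepsize $\eta>0$, the iterates are $w_0=0$ and
$w_{t+1}=w_t-\eta\nabla\hL(w_t)$.

\paragraph{Data model.}
We work in the model of \citet{wu}.

\begin{assumption}[Well-specification]\label{as:model}
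We have $x\sim\mathcal N(0,\Sigma)$ and $\Pr(y\mid x)=1/(1+e^{-yx^\top w^*})$,
where $\tr(\Sigma)<\infty$ and $\|w^*\|_\Sigma<\infty$.
\end{assumption}

We allow $\|w^*\|=\infty$, in which case $x^\top w^*$ is a series converging in
mean square. We take $\Sigma\ne0$, since otherwise both risks are constant. The
following fact justifies writing $\min L:=L(w^*)$.

\begin{proposition}[Approximation error]\label{prop:approx}
For every $w\in\Hb$, we have $0\le L(w)-L(w^*)\le\frac18\|w-w^*\|_\Sigma^2$.
\end{proposition}
\begin{proof}
The function $a\mapsto\E[\ell(ya)\mid x]$ has derivative zero at $a=x^\top w^*$
and second derivative in $[0,1/4]$. Apply Taylor's theorem and average over $x$.
\end{proof}

\paragraph{Additional notation.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with
orthonormal eigenvectors $e_j$. Let $w^*_{0:k}$ be the projection of $w^*$ onto
the $k$ eigenvectors with the largest values of $\lambda_j(e_j^\top w^*)^2$, and
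let $w^*_{k:\infty}:=w^*-w^*_{0:k}$.

\section{Upper Bounds for Early-Stopped GD}

\subsection{The Bias-Dominating Bound}

The following is Theorem~3.1 of \citet{wu} with explicit constants. Its proof is
completed in Appendix~\ref{app:upper}.

\begin{theorem}[Risk of early-stopped GD]\label{thm:main}
Under Assumption~\ref{as:model}, fix an index $k$, a level $\delta\in(0,1)$, and
a stepsize
\[
0<\eta\le\frac{1}{2\big(1+\tr(\Sigma)+\lambda_1\ln(1/\delta)/n\big)}.
\]
With probability at least $1-\delta$, some time $t$ satisfies
\begin{equation}\label{eq:stop}
\hL(w_t)\le\hL(w^*_{0:k})\le\hL(w_{t-1}),
\end{equation}
and every such time satisfies
\[
L(w_t)-\min L\le
\sqrt{\frac{1+\tr(\Sigma)\|w^*_{0:k}\|^2}{n}}\;\ln\frac{44\sqrt n}{\delta}
+\frac18\|w^*_{k:\infty}\|_\Sigma^2 .
\]
\end{theorem}

\paragraph{The rate.}
We have $\ln(44\sqrt n/\delta)\le7\ln(n/\delta)$ whenever $n/\delta\ge2$. This
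excludes only the degenerate case $n=1$, $\delta>1/2$, where $\ln(n/\delta)$ can
be arbitrarily close to zero. So we recover the original form,
\[
L(w_t)-\min L\lesssim
\sqrt{\frac{\max\{1,\tr(\Sigma)\|w^*_{0:k}\|^2\}\ln^2(n/\delta)}{n}}
+\|w^*_{k:\infty}\|_\Sigma^2 ,
\]
with a universal constant. There is no restriction on the dimension or on the size
of $\|w^*\|_\Sigma$.

\paragraph{Stopping time.}
At $t=0$ we regard the second inequality in \eqref{eq:stop} as void. The original
statement needs this convention too. Indeed, $\hL(w^*_{0:k})$ can exceed
$\hL(w_0)=\ln2$ with positive probability, and a descent method must then stop at
once.

\paragraph{Misspecification.}
The law of $y$ given $x$ enters the proof only through
Proposition~\ref{prop:approx}. By Taylor's theorem, that proposition holds for any
label distribution if $w^*$ minimizes $L$, and then so does
Theorem~\ref{thm:main}.

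\subsection{A Leave-One-Out Inequality}

The key lemma concerns an auxiliary ERM, which appears only in the analysis. Let
$N$ be a Poisson variable with mean $n$, independent of the data, and put
\[
\mu:=\E z,\qquad \zeta:=\sum_{i\le N}z_i-n\mu .
\]

\begin{lemma}[Leave-one-out inequality]\label{lem:loo}
Let $T\subset\Hb$ be finite and let $u\in T$. For $m\ge0$, let $v_m$ minimize
$\sum_{i\le m}\ell(z_i^\top v)$ over $v\in T$, with ties broken by a fixed order on
$T$. Then
\[
n\,\E\big[L(v_N)-L(u)\big]\le\E\,\zeta^\top(v_N-u).
\]
\end{lemma}
\begin{proof}
Let $m\ge1$. Since $v_{m-1}$ is optimal without $z_m$ and $v_m$ is optimal with
it, we have $\ell(z_m^\top v_m)\le\ell(z_m^\top v_{m-1})$. As $\ell$ is strictly
decreasing, this means
\[
z_m^\top v_{m-1}\le z_m^\top v_m .
\]
Apply the increasing function $a\mapsto\ell(a)+a$ to both sides, multiply by $m$,
and take expectations. On the left, $v_{m-1}$ is independent of $z_m$. On the
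right, $v_m$ is symmetric in $z_1,\dots,z_m$, and its total loss is at most that
of $u$. Hence
\[
m\,\E\big[L(v_{m-1})+\mu^\top v_{m-1}\big]
\le\E\sum_{i\le m}\big[\ell(z_i^\top v_m)+z_i^\top v_m\big]
\le mL(u)+\E\sum_{i\le m}z_i^\top v_m .
\]
Multiply by $\Pr(N=m)$ and sum over $m\ge1$; the series converge absolutely
because each side is $O(m)$. Since $m\Pr(N=m)=n\Pr(N=m-1)$, we get
\[
n\,\E\big[L(v_N)+\mu^\top v_N\big]\le nL(u)+\E\sum_{i\le N}z_i^\top v_N .
\]
Rearrange and use $\E\zeta=0$.
\end{proof}

The Poisson size removes the mismatch between $m-1$ and $m$. Although the lemma
is about expectations, the freedom to choose $T$ turns it into a tail bound.
Suppose that $T$ consists of $u$ and of points near $u$ with much larger risk. The
lemma then says that $\|\zeta\|$ is large on average on the event $\{v_N\ne u\}$,
so this event must be rare. This gives the next lemma, proved in
Appendix~\ref{app:tail}.

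\begin{lemma}[Beating a comparator]\label{lem:tail}
Let $x\sim\mathcal N(0,\Sigma)$, and fix $u\in\Hb$ and $R,r>0$. With probability
at least $1-22\sqrt n\,e^{-r}$, every $w$ with $\|w-u\|\le R$ and $\hL(w)<\hL(u)$
satisfies
\[
L(w)-L(u)\le rR\sqrt{\tr(\Sigma)/n}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by taking $u=w^*_{0:k}$, because the usual descent
computation keeps the stopped iterate within distance $\sqrt{\|u\|^2+2\eta}$ of
$u$.

\section{Lower Bounds for Interpolating Estimators}\label{sec:lower}

The benefit of early stopping is the contrast between Theorem~\ref{thm:main} and
the two results below. Neither is used in its proof. Both are proved in
Appendix~\ref{app:lower}.

\subsection{Logistic Risk and Calibration Error}

Write $p(w;x):=1/(1+e^{-x^\top w})$. The calibration error of $w$ is
$\mathcal C(w):=\E|p(w;x)-p(w^*;x)|^2$.

\begin{theorem}[Divergent sequences]\label{thm:diverge}
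Under Assumption~\ref{as:model}, suppose that $\|w_t\|\to\infty$ and
$w_t/\|w_t\|\to\tilde w$, where $\|\tilde w\|_\Sigma>0$. Then $L(w_t)\to\infty$
and $\lim_t\mathcal C(w_t)\ge\frac14e^{-2\|w^*\|_\Sigma}$.
\end{theorem}

This is Theorem~4.1 of \citet{wu} with an added prefactor. The prefactor is
needed, since the limit equals $1/4$ when $w^*=0$.

\subsection{Zero-One Error}

Let $\err(w):=\Pr(z^\top w\le0)$. We call $w$ an \emph{interpolator} if
$z_i^\top w>0$ for all $i\le n$.

\begin{theorem}[The best interpolator]\label{thm:interp}
Under Assumption~\ref{as:model}, suppose that $d:=\rank(\Sigma)$ satisfies
$17n\le d<\infty$ and that $1/C_1\le\|w^*\|_\Sigma\le C_1$. With probability at
least $1-4e^{-cn}$,
\[
\inf_{w\text{ interpolator}}\ \err(w)-\err(w^*)\ \eqsim\ \frac nd ,
\]
where $c>0$ and the hidden constants depend only on $C_1$.
\end{theorem}

For $d\eqsim n\ln(n)\ln(1/\delta)$, Theorem~4.2 of \citet{wu} states a lower bound
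of order $\sqrt{n/d}$. Theorem~\ref{thm:interp} rules out that rate for fixed
$\delta$ and large $n$. The discrepancy comes from the last display in the proof
of their Lemma~C.4, which uses $1-(1+a)^{-1/2}\gtrsim\sqrt a$ for small $a$,
whereas the left side has order $a$. Their qualitative conclusion stands. In their
regime the error has order $1/(\ln(n)\ln(1/\delta))$, so interpolators still need
exponentially many samples.

\section{Related Works}

\paragraph{Early stopping for classification.}
The statement of Theorem~\ref{thm:main}, the stopping rule, the confinement of GD
to a ball, and the approximation step are due to \citet{wu}. Their descent
argument goes back at least to \citet{ji}, and we repeat it in
Appendix~\ref{app:main}. Our contribution is the statistical step. \citet{paik}
use the same descent inequality to obtain elementary risk bounds for generalized
linear models with a \emph{fixed} design. There the risk and the training loss
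differ exactly by a linear noise term. This identity fails for a random design,
and Lemma~\ref{lem:loo} serves as a substitute. \citet{buna} obtain minimax rates
for early-stopped GD on Gaussian mixtures, using localization and peeling.

\paragraph{Uniform convergence.}
The standard way to pass from a Lipschitz loss to a linear function of the data is
symmetrization followed by contraction \citep{ledoux,bartlett,kakade}. Exponential
moments can remove the truncation from that route, but these two steps remain.
Lemma~\ref{lem:loo} replaces both by one comparison of minimizers. It is less
general, since it needs a monotone loss. Returning to a fixed sample size also
costs a term $\ln n$, which the original theorem already contains.

\paragraph{Stability and Poisson sampling.}
The ingredients of Lemma~\ref{lem:loo} are classical. That adding a sample lowers
the loss of an ERM on that sample is the positivity property used by
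\citet{mukherjee}. Expressing the risk through a held-out sample is standard in
stability analysis \citep{bousquet}. The Poisson index shift is the identity
behind the method of \citet{chen}, and paying a factor $e\sqrt n$ to condition on
$N=n$ is a textbook device \citep[Chapter~5]{mitzenmacher}. Deriving a tail bound
from an expectation bound for an auxiliary selection rule is similar in spirit to
the monitor argument of \citet{bassily}. We are not aware of an earlier statement
of Lemma~\ref{lem:loo}.

\paragraph{The cost of interpolation.}
Our proof of Theorem~\ref{thm:interp} adapts the ideal-interpolator argument of
\citet{muthukumar} for regression, together with the reduction to an angle in
\citet{wu}. For Gaussian mixtures, \citet{buna} prove a lower bound of order
$1/\ln n$ when $d\eqsim n\ln n$, also without a sparsity assumption.

\section{Conclusion}

The risk bound for early-stopped GD follows from the descent inequality and one
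leave-one-out comparison. The comparison uses only that $\ell(a)$ is strictly
decreasing and $\ell(a)+a$ is increasing, and it holds over any finite parameter
set. It may therefore simplify other analyses of margin losses that rely on the
contraction principle.

\appendix

\section{Upper Bounds for Early-Stopped GD}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Put $Y:=\|\zeta\|/\sqrt{n\tr(\Sigma)}$. We first check that $\E\cosh Y\le4$. For
$\lambda_j>0$, let $\zeta_j:=e_j^\top\zeta/\sqrt{n\lambda_j}$. This is a centered
Poisson sum of copies of $\xi:=e_j^\top z/\sqrt{n\lambda_j}$, and $|\xi|$ has the
law of $|\mathcal N(0,1/n)|$. Using $e^a-1-a\le2(\cosh a-1)$, we get
\[
\ln\E e^{\pm\zeta_j}=n\,\E\big[e^{\pm\xi}-1\mp\xi\big]
\le2n\big(e^{1/(2n)}-1\big)\le2(\sqrt e-1)<\ln4 .
\]
Now $Y^2$ is the average of the $\zeta_j^2$ with weights $\lambda_j/\tr(\Sigma)$,
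and $s\mapsto\cosh\sqrt s$ is convex by its power series. Jensen's inequality gives
$\E\cosh Y\le\sup_j\E\cosh\zeta_j\le4$.

Next let $\varepsilon:=rR\sqrt{\tr(\Sigma)/n}$, and consider the deterministic set
\[
B:=\{w:\ \|w-u\|\le R,\ L(w)-L(u)>\varepsilon\}.
\]
Take a finite $F\subset B$, and apply Lemma~\ref{lem:loo} to $T=F\cup\{u\}$. For
the event $A:=\{v_N\ne u\}$, it gives
\[
n\varepsilon\Pr(A)\le R\,\E\big[\|\zeta\|\mathbf 1_A\big].
\]
If $\Pr(A)>0$, this says $r\le\E[Y\mid A]$, so that
$\cosh r\le\E[\cosh Y\mid A]\le4/\Pr(A)$. Thus $\Pr(A)\le8e^{-r}$. Since $N$ is
independent of the data and $\Pr(N=n)=e^{-n}n^n/n!\ge1/(e\sqrt n)$,
\[
\Pr\big(\hL(w)<\hL(u)\text{ for some }w\in F\big)
\le\Pr(v_n\ne u)\le\frac{\Pr(A)}{\Pr(N=n)}\le22\sqrt n\,e^{-r}.
\]
Let $F$ increase to a countable dense subset of $B$. As $\hL$ is continuous, the
same bound holds with $B$ in place of $F$.
\end{proof}

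\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $u:=w^*_{0:k}$ and $R^2:=\|u\|^2+2\eta$.

\emph{Descent.} The function $\hL$ is $\beta$-smooth with
$\beta:=\frac1{4n}\sum_{i\le n}\|x_i\|^2$. Since $1-a\ge e^{-2a}$ on $[0,1/2]$,
\[
\E e^{n\beta/\lambda_1}=\prod_j\Big(1-\frac{\lambda_j}{2\lambda_1}\Big)^{-n/2}
\le e^{n\tr(\Sigma)/(2\lambda_1)} .
\]
By Markov's inequality,
$\beta\le\tr(\Sigma)/2+\lambda_1\ln(2/\delta)/n\le1/\eta$ with probability at least
$1-\delta/2$. On this event, smoothness gives
$\hL(w_{s+1})\le\hL(w_s)-\frac\eta2\|\nabla\hL(w_s)\|^2$. Together with convexity,
this yields, for every $v$,
\begin{equation}\label{eq:step}
\begin{aligned}
\|w_{s+1}-v\|^2-\|w_s-v\|^2
&=2\eta\,\nabla\hL(w_s)^\top(v-w_s)+\eta^2\|\nabla\hL(w_s)\|^2\\
&\le2\eta\big(\hL(v)-\hL(w_{s+1})\big).
\end{aligned}
\end{equation}

\emph{GD stops.} Almost surely $\nabla\hL(u)\ne0$. Indeed, if $\|u\|_\Sigma>0$,
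then $u^\top\nabla\hL(u)=\frac1n\sum_ia_i\ell'(a_i)$ with $a_i:=z_i^\top u$. The
summands are independent and have no atoms, because $a_i$ has none and
$a\mapsto a\ell'(a)$ is analytic and nonconstant. So the sum has no atoms. If
$\|u\|_\Sigma=0$, the same is true of
$e_1^\top\nabla\hL(u)=-\frac1{2n}\sum_ie_1^\top z_i$.

We may therefore pick $u'$ with $\|u'-u\|\le R$ and $\hL(u')<\hL(u)$. If
$\hL(w_s)>\hL(u)$ for all $s$, then by \eqref{eq:step} each step lowers
$\|w_s-u'\|^2$ by at least $2\eta(\hL(u)-\hL(u'))>0$, which is impossible. So there
is a first $t$ with $\hL(w_t)\le\hL(u)$, and it satisfies \eqref{eq:stop}.

\emph{The risk.} Let $t$ be any time satisfying \eqref{eq:stop}. If $t\ge1$, sum
\eqref{eq:step} with $v=u$ over $s<t$. Since $\hL(w_s)$ is nonincreasing, only the
last term on the right can be positive, and it is at most
$2\eta\hL(u)\le2\eta\ln2$. Hence $\|w_t-u\|\le R$, which also holds if $t=0$.

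By convexity, each point $w=(1-\alpha)w_t+\alpha u'$ with $0<\alpha\le1$ has
$\|w-u\|\le R$ and $\hL(w)<\hL(u)$. Apply Lemma~\ref{lem:tail} with
$r=\ln(44\sqrt n/\delta)$ and let $\alpha\to0$. Outside a further event of
probability at most $\delta/2$, we obtain
\[
L(w_t)-L(u)\le rR\sqrt{\frac{\tr(\Sigma)}n}
\le r\sqrt{\frac{1+\tr(\Sigma)\|u\|^2}{n}},
\]
where we used $2\eta\tr(\Sigma)\le1$. Finally,
$L(u)-\min L\le\frac18\|w^*_{k:\infty}\|_\Sigma^2$ by
Proposition~\ref{prop:approx}.
\end{proof}

\section{Lower Bounds for Interpolating Estimators}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:diverge}}

\begin{proof}
Almost surely $x^\top\tilde w\ne0$, and then $x^\top w_t$ tends to infinity with
the sign of $x^\top\tilde w$. The label disagrees with this sign with positive
probability, so $L(w_t)\to\infty$ by Fatou's lemma. Also $p(w_t;x)$ tends to $0$ or
$1$, while $p(w^*;x)$ is at distance at least $\frac12e^{-|x^\top w^*|}$ from both.
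Bounded convergence and Jensen's inequality give
$\lim_t\mathcal C(w_t)\ge\frac14\E e^{-2|x^\top w^*|}\ge\frac14e^{-2\|w^*\|_\Sigma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}

We use one standard fact \citep[Theorem~II.13]{davidson}. For $m\ge n$ and $s>0$,
all singular values of an $n\times m$ matrix with independent $\mathcal N(0,1)$
entries lie within $\sqrt n+s$ of $\sqrt m$, with probability at least
$1-2e^{-s^2/2}$.

\begin{proof}
After whitening and rotating, we may take $\Sigma=I_d$ and $w^*=be_1$ with
$b\eqsim1$. Let $w\ne0$ make an angle $\theta\in[0,\pi]$ with $e_1$. Predicting a
different sign from $w^*$ at $x$ costs $|2p(w^*;x)-1|=\tanh(b|e_1^\top x|/2)$. Use
polar coordinates in a plane containing $w$ and $e_1$, and let $\rho$ be the norm
of a standard Gaussian vector in that plane. Then
\[
\err(w)-\err(w^*)
=\frac1\pi\int_0^\theta\E\tanh\Big(\frac{b\rho\sin\psi}2\Big)\,d\psi
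\eqsim\int_0^\theta\sin\psi\,d\psi\eqsim\theta^2 ,
\]
because $s\tanh a\le\tanh(sa)\le sa$ for $s\in[0,1]$ and $a\ge0$.

Write the matrix with rows $z_1^\top,\dots,z_n^\top$ as $(a,G)$, where
$a\in\mathbb R^n$ is its first column. The labels depend only on the first
coordinate, so $G$ is an $n\times(d-1)$ standard Gaussian matrix. Since
$d-1\ge16n$, all its singular values have order $\sqrt d$, with probability at least
$1-2e^{-n/2}$. Moreover, $\Pr(a_i\le-1)\gtrsim1$ and $\|a\|^2\sim\chi^2_n$. By
Chernoff bounds, with probability at least $1-2e^{-cn}$ we have
$\#\{i:a_i\le-1\}\gtrsim n$ and $\|a\|\lesssim\sqrt n$.

If $\theta\ge\pi/2$, the lower bound is immediate. Otherwise rescale $w$ to the
form $(1,\bar w)$, so that $\tan\theta=\|\bar w\|$ and the vector of margins is
$a+G\bar w$. Interpolation forces $(G\bar w)_i>1$ whenever $a_i\le-1$. Thus
$\|G\bar w\|\gtrsim\sqrt n$, and $\theta\gtrsim\sqrt{n/d}$. Conversely, the choice
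$\bar w=G^\top(GG^\top)^{-1}(\mathbf 1-a)$ makes every margin equal to one, and has
$\theta\le\|\bar w\|\lesssim\sqrt{n/d}$.
\end{proof}

\end{document}
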